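# On the Approximation Ratios of "Threshold Accepting" and "Simulated Annealing"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold Accepting (TA) is known to be at least as good as Simulated Annealing (SA) if its schedule is chosen well. We determine how much better it is for maximum weight independent sets in graphs without an induced star $K_{1,k+1}$, an NP-hard problem which contains weighted $k$-set packing. Runs start at the empty set, a move inserts or deletes one vertex, and the best set visited counts. Schedules are fixed in advance but need not be monotone. For $k\ge4$ the infimum of the approximation ratios attainable in polynomially many steps is $k/2$ for TA and $k-1$ for SA. To get below $k-2$, SA needs exponentially many steps. A second result concerns monotone thresholds. On a square grid with $n$ edges and independent uniform weights, with single-edge moves from the full grid, TA typically finds the minimum spanning tree in polynomial time, whereas SA needs $\exp(\Omega(\sqrt n))$ steps under every schedule.

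## 1. Introduction

A local search method for a combinatorial optimization problem walks through the feasible configurations. At step $s$ it draws a random neighbor of the current configuration and moves there if the neighbor is no worse. If the neighbor is worse by $\Delta>0$, an acceptance rule decides.

*Simulated Annealing* (SA) [14] makes the move with probability $\exp(-\Delta/c_s)$, where $c_s$ is a temperature. *Threshold Accepting* (TA) [7], [16] makes it exactly if $\Delta\le T_s$, where $T_s\ge 0$ is a threshold. The sequence $(c_s)$ or $(T_s)$ is the *schedule*. In this paper it is always fixed before the run.

Dueck and Scheuer [7] concluded from experiments that TA appears superior to SA. Althöfer and Koschnick [1] observed that a step of SA is a mixture of steps of TA. They deduced that on each instance every temperature schedule is matched by some threshold schedule of the same length, in general not a monotone one (see also [10]). Franz, Hoffmann, and Salamon [9] proved the same for a large class of acceptance rules.

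These arguments do not show whether TA gains anything substantial, how its schedule can be found, or what it guarantees in polynomial time. The analogous question for SA against a constant temperature was answered by Wegener [21] by means of spanning trees. We know of no such result for TA against SA on a standard problem.

Here we answer the three questions for a classical packing problem, where the guarantees of the two methods differ by a factor tending to 2. We also show that on random spanning tree instances even linearly decreasing thresholds beat every temperature schedule. Section 2 gives the model and the results, Section 3 the proofs, and Section 4 some remarks on their scope.

## 2. The Model and the Results

Fix $k\ge3$. A graph is *$(k+1)$-claw-free* if no vertex has $k+1$ pairwise nonadjacent neighbors. An example is the intersection graph of a family of sets of size at most $k$. Let $\mathscr I_k(n)$ be the class of $(k+1)$-claw-free graphs $G(V,E)$ with $|V|\le n$ and weights $w:V\to\{1,\dots,2^n\}$.

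The configurations are the independent sets $X\subset V$, and $w(X)=\sum_{v\in X}w(v)$ is to be maximized. The maximum is denoted by $w_{\rm opt}$. We call $X$ *$\alpha$-approximate* if $w(X)\ge w_{\rm opt}/\alpha$.

In each step a vertex $v$ is drawn uniformly from $V$. If $v\notin X$, it is inserted provided that $X\cup\{v\}$ is independent. If $v\in X$, it is deleted

$$\begin{cases}\text{exactly if } w(v)\le T_s &\text{in TA},\\ \text{with probability } \theta_s^{\,w(v)},\ \text{ where } \theta_s=e^{-1/c_s}, &\text{in SA}.\end{cases}$$

We admit all $\theta_s\in[0,1]$.

For $p\ge1$ put

$$\rho(k,p)=\max\Big\{k^{1-1/p},\ \max_{2\le j\le k}\frac{k\,(j-1)^{1/p}}{j}\Big\}.\tag{2.1}$$

In particular,

$$\rho(k,1)=k-1,\qquad \rho(k,2)=\frac k2\ \text{ for } k\ge4,\qquad \rho(3,\log_36)=2^{\log_63}<1.53.\tag{2.2}$$

**Proposition 2.1.** *Let $p\ge1$ and $\alpha>\rho(k,p)$. For every $n$ there is a threshold schedule, of length polynomial in $n$, with the following property. On every instance in $\mathscr I_k(n)$ and from every starting set, TA visits an $\alpha$-approximate set with probability at least $1-2^{-n}$. For $p=1$ there is also such a temperature schedule for SA.*

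The proof gives a simple random rule which produces such a schedule with probability at least $1-2^{-n}$, without seeing any instance. The negative results, in contrast, allow the schedule to be tailored to the instance.

**Proposition 2.2.** *Let $\alpha\ge1$. In each of the following cases there are $c>0$ and, for infinitely many $n$, an instance in $\mathscr I_k(n)$ such that for every $K$ and every schedule of length $K$, a run from the empty set visits an $\alpha$-approximate set with probability at most*

(a) $K^2\exp(-c\ln^2n)$, *for TA and $\alpha<k/2$;*

(b) $K^2\exp(-c\ln^2n)$, *for SA and $\alpha<k-1$;*

(c) $K^2\exp(-cn)$, *for SA and $\alpha<k-2$.*

Call a ratio $\alpha$ *attainable* by one of the two methods if there is a polynomial $P$ with the following property. For every $n$, each instance in $\mathscr I_k(n)$ has a schedule of length at most $P(n)$ under which a run from the empty set visits an $\alpha$-approximate set with probability at least $1/P(n)$. Let $\alpha_{\rm TA}(k)$ and $\alpha_{\rm SA}(k)$ be the infima of the attainable ratios. The two propositions and (2.2) give our main result.

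**Theorem.** *For every $k\ge4$,*

$$\alpha_{\rm TA}(k)=\frac k2\qquad\text{and}\qquad\alpha_{\rm SA}(k)=k-1.$$

*Moreover, $3/2\le\alpha_{\rm TA}(3)<1.53$ and $\alpha_{\rm SA}(3)=2$. All this remains true if one schedule has to serve the whole class $\mathscr I_k(n)$ with success probability at least $1-2^{-n}$.*

**Corollary.** *Let $k\ge5$ and $k/2<\alpha<k-2$. TA finds $\alpha$-approximate sets on all of $\mathscr I_k(n)$ with a single schedule of polynomial length. For infinitely many $n$ there is an instance on which SA, started at the empty set, needs $\exp(\Omega(n))$ steps under every schedule to do so with probability $1/2$.*

The two values are familiar from deterministic local search with exchanges of large bounded size. Its ratio tends to $k/2$ for unit weights (Hurkens and Schrijver [13]) and to $k-1$ for general weights (Arkin and Hassin [2]). Berman [3] obtained $(k+1)/2$ for general weights by improving the sum of the *squared* weights. Other powers and larger exchanges were studied in [4] and [17]–[19].

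Our starting point is that a mixture of thresholds can imitate SA on the weights $w^p$, although TA only ever compares the true loss with a number. The lower bounds show that no variation of the temperature can replace this. We do not claim a new record for the packing problem itself. Special algorithms reach $3/2+\varepsilon$ for $k=3$ [20] and a ratio with leading term $k/4$ for large $k$ [22].

The thresholds in Proposition 2.1 go up and down, while those used in [7] decrease. For decreasing thresholds we turn to Wegener's model [21]. The configurations are the connected spanning subgraphs of a graph with $n$ weighted edges, and the total weight is to be minimized. The run starts with all edges present. Each step draws an edge $e$ uniformly. If $e$ is present, it is deleted unless it is a bridge. If $e$ is absent, the acceptance rule decides on its insertion with $\Delta=w(e)$. In this model SA is a polynomial-time approximation scheme [6].

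**Proposition 2.3.** *Give the $n$ edges of a square grid independent weights, uniform on $[0,1]$. There is $c>0$ such that, with probability tending to 1, the weights have both of the following properties.*

(a) *TA with $T_s=1-s/n^5$, $s=1,\dots,n^5$, ends in the minimum spanning tree with probability $1-o(1)$.*

(b) *For every $K$ and every schedule of length $K$, SA visits the minimum spanning tree with probability at most $K^2\exp(-c\sqrt n)$.*

## 3. The Proofs

We write $\rho=\rho(k,p)$, $w^p(S)=\sum_{v\in S}w(v)^p$, and $x^+=\max(x,0)$. The set of neighbors of $S$ is $\Gamma(S)$, and $\Gamma_X(S)=\Gamma(S)\cap X$.

The first lemma is deterministic. For $p=1$ its limiting value is due to [2], and for $p=2$ it continues the analyses in [3] and [17]–[19]. We give one proof for all $p$, using a recursion of the kind known from max-product message passing.

**Lemma 3.1.** *Let $d\ge1$ be an integer and $t=k^{2d+3}$. Consider a bipartite graph with sides $O$ and $A$, degrees at most $k$, and positive real weights $w$. If $w^p(S)\le w^p(\Gamma(S))$ for all $S\subset O$ with $|S|\le t$, then*

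$$w(O)\le(1+1/d)\,\rho\, w(A).$$

*Proof.* We first show that for $D\ge0$ and at most $k$ numbers $r_i\ge0$,

$$\sum_i r_i-D\le\Big(\frac\rho k\Big)^p\Big(\sum_i q_i^{1/p}\Big)^p,\qquad\text{where } q_i=r_i+(k-1)(r_i-D)^+.\tag{3.1}$$

The function $F(q)=(\rho/k)^p(\sum q_i^{1/p})^p$ is concave and homogeneous of degree 1 on the nonnegative orthant, hence superadditive. Put $z_i=\min(r_i,D)$ and $e_i=r_i-z_i$. Then $q=z+ke$. Since $(\rho/k)^pk\ge1$, we get $F(q)\ge F(z)+\sum e_i$.

It remains to show $F(z)\ge\sum z_i-D$. By concavity it suffices to check this when every $z_i$ is $0$ or $D$. If $j$ of them equal $D$, the inequality reads $(\rho j/k)^pD\ge(j-1)D$, which holds by (2.1). This proves (3.1).

Put $\varphi=w^p$. On the edges $(o,a)$ define $m_0=0$ and

$$r_h(o,a)=\varphi(a)-\sum_{o'\in\Gamma(a)\setminus\{o\}}m_h(o',a),\qquad m_{h+1}(o,a)=\Big(\varphi(o)-\sum_{a'\in\Gamma(o)\setminus\{a\}}r_h(o,a')\Big)^+.$$

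The map $m_h\mapsto m_{h+1}$ is monotone, so $0=m_0\le m_1\le\cdots$. With $D_h(o)=\sum_a r_h(o,a)-\varphi(o)$ we have $m_{h+1}(o,a)=(r_h(o,a)-D_h(o))^+$.

**Claim.** *For $h\le d$ we have $r_h\ge m_{h+1}$ on all edges and $D_h\ge0$ on $O$.*

Fix $o_0\in O$. The set $S$ of vertices of $O$ within distance $2d+2$ of $o_0$ has at most $t$ elements. By the hypothesis and the max-flow min-cut theorem there are numbers $y(o,a)\ge0$ on the edges at $S$ such that

$$\sum_a y(o,a)=\varphi(o)\quad(o\in S),\qquad \sum_{o\in S}y(o,a)\le\varphi(a)\quad(a\in A).$$

Suppose that $m_h(o,\cdot)\le y(o,\cdot)$ for all $o$ within distance $2(d+1-h)$ of $o_0$. This is true for $h=0$. For $o$ within distance $2(d-h)$, the definitions then give first $r_h(o,\cdot)\ge y(o,\cdot)$ and next $m_{h+1}(o,\cdot)\le y(o,\cdot)$. By induction, $r_h(o_0,\cdot)\ge y(o_0,\cdot)\ge m_{h+1}(o_0,\cdot)$ for all $h\le d$. The claim follows.

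Let $M_h(a)=\sum_o m_h(o,a)$. From $r_h\ge m_h$ we get $M_h(a)\le\varphi(a)$ for $h\le d$. Hence the nonnegative numbers $\eta_h(a)=(M_{h+1}(a)-M_h(a))/\varphi(a)$ satisfy $\sum_{h<d}\eta_h(a)\le1$.

Put $q_h=r_h+(k-1)m_{h+1}$. If $a$ has degree $j\le k$, then for $h<d$,

$$\sum_o q_h(o,a)=j\varphi(a)+(k-j)M_h(a)+(k-1)\eta_h(a)\varphi(a)\le k\varphi(a)(1+\eta_h(a)).$$

By concavity, $\sum_o q_h(o,a)^{1/p}\le k\,w(a)(1+\eta_h(a))$. On the other side, (3.1) with $D=D_h(o)$ gives $w(o)\le(\rho/k)\sum_a q_h(o,a)^{1/p}$. Therefore

$$w(O)\le\rho\sum_a w(a)(1+\eta_h(a)).$$

Averaging over $h=0,\dots,d-1$ completes the proof. □

We now construct the schedule. Fix $0<\delta<1/3$ with $(1+\delta)\rho\le(1-\delta)(1-3\delta)\alpha$. Take $t$ from Lemma 3.1 for $d=\lceil1/\delta\rceil$, and put

$$\lambda=(k+1)t,\qquad b=\lambda+3,\qquad g=(\lambda+b)/\delta,\qquad U=\lambda+tB+8.$$

Here $B\ge g$ is an integer so large that

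$$\ln(gU/B)\le\delta\ln U.\tag{3.2}$$

This is possible because $U/B$ stays bounded as $B\to\infty$. None of these constants depends on $n$. We may assume that $n$ is large, since the classes $\mathscr I_k(n)$ increase with $n$.

A *stage of scale* $\tau>0$ has a random number of steps, uniform on $\{0,\dots,n^{U-3}-1\}$. Its thresholds are independent, with

$$\Pr\{T\ge x\}=n^{-x^p/\tau}\qquad(x\ge0).\tag{3.3}$$

Thus a drawn vertex $v\in X$ is deleted with probability $n^{-u(v)}$, where $u(v)=w(v)^p/\tau$. For $p=1$ this is SA at temperature $\tau/\ln n$.

Call $X$ *improvable* at scale $\tau$ if there is an independent set $S\subset V\setminus X$ with

$$|S|\le t,\qquad u(v)\le B\ \text{ for } v\in S,\qquad u(S)\ge u(\Gamma_X(S))+b.$$

A stage may be far too short for the chain to mix. We use instead that relative entropy cannot fall quickly for long. This is the principle of locally stationary distributions of Liu *et al.* [15].

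**Lemma 3.2.** *From any starting set, with probability $1-O(n^{-3})$, a stage deletes no vertex with $u(v)>U$ and ends in a set which is not improvable.*

*Proof.* Let $Q$ be the transition matrix obtained by replacing $u$ with $\bar u=\min(u,U)$. The probability that this chain deletes a vertex with $u(v)>U$ during the stage is at most $n^{U-3}n^{-U}=n^{-3}$. Outside this event it agrees with the true chain under the obvious coupling. So it suffices to show that $Q$ ends in an improvable set with probability $O(n^{-3})$.

The matrix $Q$ is reversible with respect to $\pi(X)\propto n^{\bar u(X)}$. Let $\mu_s$ be the distribution after $s$ steps and let $H_s=\sum_X\mu_s(X)\ln(\mu_s(X)/\pi(X))$. Then $H_s\ge0$ and $H_0\le\ln(2^nn^{nU})=O(n^2)$.

For $1\le\ell\le\lambda$ consider the two probability distributions

$$f(X,Y)=\mu_s(X)Q^\ell(X,Y),\qquad f^*(X,Y)=\mu_{s+\ell}(Y)Q^\ell(Y,X).$$

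Reversibility, and the standard bound of the squared Hellinger distance by relative entropy, give

$$H_s-H_{s+\ell}=\sum f\ln\frac f{f^*}\ge\sum\big(\sqrt f-\sqrt{f^*}\big)^2.\tag{3.4}$$

For each improvable $X$ fix a suitable $S$ and put $X'=(X\setminus\Gamma_X(S))\cup S$. Claw-freeness gives $|\Gamma_X(S)|\le kt$, so $X$ and $X'$ differ in $\ell(X)\le\lambda$ vertices. Since $u(\Gamma_X(S))\le tB$, we have $\bar u=u$ on these vertices. By first deleting and then inserting we see that

$$Q^{\ell(X)}(X,X')\ge n^{-\lambda-tB}=n^{8-U}.$$

Also $\pi(X)/\pi(X')\le n^{-b}$.

Apply $f\le2f^*+2(\sqrt f-\sqrt{f^*})^2$ at the pair $(X,X')$, divide by $Q^\ell(X,X')$, and sum over the improvable $X$ with $\ell(X)=\ell$. Each $X'$ arises from at most $n^\lambda$ of them. With (3.4) this yields

$$\sum_{X:\ \ell(X)=\ell}\mu_s(X)\le2n^{\lambda-b}+2n^{U-8}(H_s-H_{s+\ell}).$$

The differences $H_s-H_{s+\ell}$ sum over $s$ to at most $\ell H_0$. Hence the average of the right side over $0\le s<n^{U-3}$ is at most $2n^{-3}+2\ell H_0n^{-5}=O(n^{-3})$. Summing over $\ell$ finishes the proof. □

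A single scale cannot handle weights of very different sizes in polynomial time. We therefore use a sequence of scales with a random shift, in the spirit of [11]. A *round* draws $\xi$ uniformly from $[0,1)$ and then runs stages of the scales

$$\tau_i=2^{pn}U^{\xi-i},\qquad i=0,\dots,J.$$

Here $J=O(n)$ is the least integer with $g\,2^{pn}U^{1-J}\le1$.

**Lemma 3.3.** *From any starting set, a round ends in an $\alpha$-approximate set with probability at least $1/2$.*

*Proof.* Let $O$ be an optimal set and $u_i=w^p/\tau_i$, so that $u_{i+1}=Uu_i$. Put

$$O_i=\{o\in O: g\le u_i(o)\le B\},\qquad O^*=\bigcup_iO_i.$$

For each $o\in O$ we have $u_0(o)<g\le u_J(o)$. At the first $i$ with $u_i(o)\ge g$, the number $\ln u_i(o)$ is uniform on $[\ln g,\ln(gU))$. By (3.2), $\Pr\{o\notin O^*\}\le\delta$. Markov's inequality gives $w(O^*)\ge(1-3\delta)w_{\rm opt}$ with probability at least $2/3$. With probability $1-O(n^{-2})$ the conclusion of Lemma 3.2 holds in all stages. Assume that both events occur.

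Let $X_i$ be the set after stage $i$, and let $A=X_J$. A vertex $v\in X_i$ with $u_i(v)>1$ has $u_l(v)>U$ for all $l>i$. It is never deleted afterwards and thus belongs to $A$.

Let $S\subset O^*\setminus A$ with $1\le|S|\le t$. Let $i$ be the least index for which $S_i=S\cap O_i$ is nonempty. By the preceding observation $S_i\cap X_i=\varnothing$, and the at most $kt$ vertices of $\Gamma_{X_i}(S_i)\setminus A$ have $u_i\le1$. The vertices of $S\setminus S_i$ have $u_i\le B/U<1$. Since $X_i$ is not improvable at scale $\tau_i$,

$$u_i(S)\le u_i(S_i)+t\le u_i(\Gamma_A(S))+kt+b+t=u_i(\Gamma_A(S))+\delta g.$$

As $u_i(S)\ge g$, it follows that $(1-\delta)w^p(S)\le w^p(\Gamma_A(S))$.

Now apply Lemma 3.1 to the subgraph between $O^*\setminus A$ and $A\setminus O$, with the weights on the first side multiplied by $1-\delta$. Its degrees are at most $k$ by claw-freeness. Adding the vertices of $O^*\cap A$ to both sides of the resulting inequality, we obtain

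$$(1-\delta)\,w(O^*)\le(1+\delta)\,\rho\,w(A).$$

By the choice of $\delta$, the set $A$ is $\alpha$-approximate. □

*Proof of Proposition 2.1.* We fix the random schedule by the averaging argument of [1]. Concatenate $3n^2+2n$ independent rounds. The total length is $O(n^{U})$.

Up to isomorphism there are at most $2^{3n^2}$ pairs of an instance and a starting set. For each pair, Lemma 3.3 bounds the probability of never visiting an $\alpha$-approximate set by $2^{-3n^2-2n}$. Condition on the threshold sequence and sum the conditional failure probabilities over all pairs. This sum has expectation at most $2^{-2n}$. So with probability at least $1-2^{-n}$ it is at most $2^{-n}$, and then the sequence drawn is as required.

For SA take $p=1$ and condition only on the sequence of temperatures. □

We turn to the lower bounds. Take a hypergraph with $M$ edges of size $j$, where $2\le j\le k$, in which every point lies in exactly $k$ edges. Its $jM/k$ points are called *sites*. Let $\omega\in\{j-1,j-2\}$ be positive, and let $N\ge2$. The instance has

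- a clique of $N$ *light* vertices of weight 1 for each site;
- one *heavy* vertex of weight $\omega$ for each edge, adjacent to all light vertices of its sites.

There are no other adjacencies. Cliques were used in a similar way to mislead SA on unweighted graphs by Chen *et al.* [5].

We identify a heavy vertex with its set of sites and let $n$ be the number of vertices. The graph is $(k+1)$-claw-free, and $w_{\rm opt}\ge\omega M$. An independent set $X$ with at most $R$ heavy vertices therefore satisfies

$$\frac{w(X)}{w_{\rm opt}}\le\frac j{k\omega}+\frac RM.\tag{3.5}$$

A site is *occupied* if one of its light vertices is in $X$, and *covered* if it lies in a heavy vertex of $X$.

Fix a schedule $(\theta_s)$ and extend it indefinitely by $\theta_s=1$. If we ignore which light vertex occupies a site, SA can be generated from independent *calls*, one per step. Step $s$ calls a given site with probability $N/n$, and that call is *marked* with probability $\theta_s/N$. It calls a given heavy vertex with probability $1/n$, and that call is marked with probability $\theta_s^\omega$. The calls do not depend on the configuration. They act as follows.

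- A marked call empties an occupied site or deletes a heavy vertex of $X$.
- Any call of an unoccupied, uncovered site occupies it.
- Any call of an absent heavy vertex inserts it if none of its sites is occupied.

Just before a given step, a site is of the *first kind* if its last call was marked. It is of the *second kind* if it has not yet been called, or if since its last call some heavy vertex containing it has had a marked call. After an unmarked call a site is occupied or covered. Hence every unoccupied, uncovered site is of at least one of the two kinds.

A call of a heavy vertex is *lucky* if at least $\omega$ of its sites are of the first kind or at least one is of the second kind. Thus:

$$\text{A heavy vertex with at least $\omega$ uncovered sites can be inserted only by a lucky call.}\tag{3.6}$$

Let $y_s=\theta_s^\omega/n$ and $L\ge1$. Cut time into consecutive *epochs*, each ending as soon as its sum of the $y_s$ reaches $L$. This sum is then at most $L+1$, and every epoch has at least $n$ steps. A heavy vertex is *exceptional* in epoch $i$ if

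(i) it has no marked call in epoch $i$, or

(ii) $i\ge2$ and one of its sites is not called in epoch $i-1$, or

(iii) it has a lucky call in epoch $i$.

Let $Z_i$ be the number of these vertices. Because of (ii), $Z_i$ is determined by the calls in epochs $i-1$ and $i$.

**Lemma 3.4.** *There is $C=C(k)$ such that, with $\sigma=C(e^{-L}+L/N)$, for every schedule, every $i$, and every $x\ge0$,*

$$\mathbb E\,e^{xZ_i}\le\exp\big(M\sigma e^{xk^4}\big).$$

*Proof.* Each way for a heavy vertex $o$ to be exceptional is certified by a *pattern*. A pattern prescribes calls at no more than $k+1$ steps and forbids certain calls at certain steps. It concerns only $o$, its sites, and the heavy vertices meeting $o$. Its *value* is the product of the probabilities of the prescribed calls, multiplied by $e^{-f}$, where $f$ is the sum of the probabilities of the forbidden calls.

We bound the total value of the patterns for $o$. Case (i) contributes at most $e^{-L}$, and case (ii) at most $ke^{-N}$. For case (iii) put

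$$h(l)=\frac1n e^{-N(l-1)/n},\qquad\text{so that}\qquad\sum_{l\ge1}h(l)\le\frac2N\le1.$$

A lucky call of $o$ at step $s$ is certified in one of three ways.

First, $\omega$ of its sites each had a marked call at an earlier step and no call since. By Jensen's inequality these patterns have total value at most

$$\frac{2^k}n\Big(\sum_{s'<s}h(s-s')\theta_{s'}\Big)^\omega\le2^k\sum_{s'<s}h(s-s')\,y_{s'}.$$

This inequality is the reason why no variation of the temperature helps.

Second, a heavy vertex containing a site of $o$ had a marked call at a step $s'<s$, and this site has not been called since. The total value is at most $k^2\sum_{s'<s}h(s-s')y_{s'}$.

Third, a site of $o$ has not been called at all. The total value is at most $k\,h(s)$.

Now sum $h(s-s')y_{s'}$ over all $s$ in the epoch and all $s'<s$. The terms with $s'$ in the epoch give at most $2(L+1)/N$. If $s_0$ is the first step of the epoch and $s'<s_0$, then $h(s-s')y_{s'}\le h(s-s_0+1)\,h(s_0-s')$. So the remaining terms give at most $4/N^2$. For a suitable $C$, the total value of all patterns for $o$ is therefore at most $e^{-k-1}\sigma$.

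Call a family of heavy vertices *scattered* if their mutual distances in the incidence graph of the hypergraph exceed 4. Choose one pattern for each of the $r$ members of such a family. Different patterns concern different objects, so they cannot all occur if two of them prescribe a call at the same step.

Otherwise let $f_s\le1$ be the total probability of the calls forbidden at step $s$. A step with no prescribed call is compatible with all the patterns with probability $1-f_s\le e^{-f_s}$. For a step with a prescribed call we use $1\le e\cdot e^{-f_s}$. So the patterns occur together with probability at most $e^{(k+1)r}$ times the product of their values. Summing over the choices, all $r$ members are exceptional with probability at most $\sigma^r$.

At most $k^4$ heavy vertices lie within distance 4 of a given one. Hence some scattered family of exceptional vertices has at least $Z_i/k^4$ members, and

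$$\mathbb E\,e^{xZ_i}\le\sum_r\binom Mr\sigma^re^{xk^4r}\le\exp\big(M\sigma e^{xk^4}\big).\qquad\square$$

For a set $S$ of heavy vertices let $\bigcup S$ be the set of their sites, and put

$$\Phi(S)=2\,\Big|\bigcup S\Big|-(2\omega-1)|S|.$$

A member of $S$ is *loose* if at least $\omega$ of its sites lie in no other member. Adding any heavy vertex raises $\Phi$ by at most 5. Adding one with fewer than $\omega$ new sites lowers $\Phi$ by at least 1, and so does removing a loose member.

**Lemma 3.5.** *Let $R$ be a positive integer, $0<\zeta\le R/3$, and $\kappa>0$. Suppose that every set $S$ of at most $R$ heavy vertices satisfies $\Phi(S)\ge|S|$, and has at least $\zeta$ loose members if $\Phi(S)>R/3$. Suppose also that*

$$M\sigma e^{12\kappa k^4}\le2\kappa\zeta.\tag{3.7}$$

*Then a run from the empty set reaches a set with $R$ heavy vertices within $K$ steps with probability at most $K^2e^{-\kappa R/3}$.*

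*Proof.* Put $S_0=\varnothing$. Obtain $\bar S_i$ from $S_{i-1}$ by adding the vertices exceptional in epoch $i$ and then, as long as possible, a heavy vertex with fewer than $\omega$ new sites. Obtain $S_i$ by removing from $\bar S_i$ its loose nonexceptional members.

We claim that the heavy vertices of $X$ lie in $\bar S_i$ throughout epoch $i$, and in $S_i$ at its end. The first assertion follows inductively from (3.6). By (3.6) again, a loose nonexceptional member of $\bar S_i$ cannot be inserted during the epoch. It has a marked call in the epoch and is absent from then on. This gives the second assertion.

Suppose that $|S_{i-1}|<R$ and $\Phi(S_{i-1})+5Z_i<R$. Then $\Phi$ stays below $R$ while $\bar S_i$ is built one vertex at a time. Since sets of size $R$ have $\Phi\ge R$, we get $|\bar S_i|<R$. If $\Phi(\bar S_i)>R/3$, at least $\zeta-Z_i$ loose members are removed. In either case,

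$$\Phi(S_i)\le\max\{R/3,\ \Phi(S_{i-1})+6Z_i-\zeta\}.\tag{3.8}$$

If the run reaches $R$ heavy vertices within $K$ steps, there is thus a first $i\le K$ with $\Phi(S_{i-1})+5Z_i\ge R$. Let $i_0\le i$ be the last index with $\Phi(S_{i_0-1})\le R/3$. By (3.8),

$$\sum_{l=i_0}^i(6Z_l-\zeta)\ge R-\frac R3-\zeta\ge\frac R3.\tag{3.9}$$

Lemma 3.4 and (3.7) give $\mathbb E\,e^{2\kappa(6Z_l-\zeta)}\le1$. The $Z_l$ with even $l$ are independent, and so are those with odd $l$. For fixed $i_0$ and $i$, the Cauchy–Schwarz inequality therefore gives $\mathbb E\exp\big(\kappa\sum_{l=i_0}^i(6Z_l-\zeta)\big)\le1$. So (3.9) has probability at most $e^{-\kappa R/3}$. There are at most $K^2$ pairs $(i_0,i)$. □

*Proof of Proposition 2.2.* (a) and (b). There are arbitrarily large $k$-regular graphs whose girth is at least a positive constant times the logarithm of their order [8]. Take the vertices of such a graph as sites. For (a) the heavy vertices are its edges, so $j=2$. For (b) they are the neighborhoods of its vertices, so $j=k$. In both cases put $\omega=j-1$.

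The incidence graph has girth greater than $2R$ for some integer $R=\Theta(\ln M)$. A nonempty set $S$ with $|S|\le R$ thus forms a forest together with its sites. Hence $|\bigcup S|\ge(j-1)|S|+1$, which gives $\Phi(S)\ge|S|$. Moreover, some member of $S$ shares at most one site with the others and is loose.

Choose

$$\zeta=1,\qquad\kappa=\ln M,\qquad L=M,\qquad N=M^{12k^4+3}.$$

Then (3.7) holds for large $M$, and $\ln n=\Theta(\ln M)$. Lemma 3.5 gives the bound $K^2\exp(-c\ln^2n)$. By (3.5), for large $M$ no set with fewer than $R$ heavy vertices is $\alpha$-approximate when $\alpha<k\omega/j$.

In case (b), $k\omega/j=k-1$. In case (a), $k\omega/j=k/2$ and all weights are 1. A step of TA is then a step of SA, with $\theta_s=1$ if $T_s\ge1$ and $\theta_s=0$ otherwise.

(c) There is $\gamma>0$ such that, for all large $M$, some $k$-regular bipartite graph with $M$ vertices on each side has the following property: every set $S$ of at most $\gamma M$ left vertices has at least $(k-5/4)|S|$ neighbors [12, Section 4.6]. We may decrease $\gamma$ so that $1/(k-2)+\gamma<1/\alpha$. Use this graph as the incidence graph, with the heavy vertices on the left, and put $j=k$, $\omega=k-2$, and $R=\lfloor\gamma M\rfloor$.

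For $|S|\le R$ we have $|S|\le\Phi(S)\le5|S|$. At least $2|\bigcup S|-k|S|\ge(k-5/2)|S|$ sites lie in exactly one member of $S$. A loose member has at most $k$ such sites, and any other member at most $k-3$. So at least $|S|/6$ members are loose, and we can take $\zeta=R/90$.

With $\kappa=1$, condition (3.7) holds for suitable constants $L$ and $N$. Then $n=\Theta(M)$, and Lemma 3.5 and (3.5) give the assertion. □

*Proof of Proposition 2.3.* (a) With probability $1-O(n^{-1/2})$ the weights differ from each other and from 0 by at least $n^{-5/2}$. Assume this, and let $e$ be an edge outside the minimum spanning tree. For at least $n^{5/2}-1$ consecutive steps the threshold is below $w(e)$ but admits all lighter edges.

The ends of $e$ are joined in the grid by a path of lighter edges. If $e$ is a bridge of the current configuration, inserting a suitable edge of this path puts $e$ on a cycle. So in any two consecutive steps of this period, a present $e$ is deleted with probability at least $n^{-2}$. Once absent, it never returns. The probability that some edge outside the tree is present at the end is at most $n\exp(-\Omega(\sqrt n))$.

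(b) That nearly equal weights are the difficulty for SA is already visible in [21]. The grid contains $\Theta(n)$ disjoint blocks of $3\times3$ vertices. Call the center $v$ of such a block *special* if

- the eight edges on the boundary of the block have weights below $1/2$;
- the four edges at $v$ have weights above $1/2$;
- the weights of the lightest edge $e_v$ and the second lightest edge $f_v$ at $v$ differ by at most $n^{-1/2}$.

These events are independent for different blocks and have probability $\Theta(n^{-1/2})$. So with probability tending to 1 there are $\Omega(\sqrt n)$ special vertices. In the minimum spanning tree each of them is a leaf, attached by $e_v$.

For a special vertex $v$ put $\psi_v=1$ if $e_v$ is the only edge present at $v$, $\psi_v=1/2$ if $e_v$ is present together with others, and $\psi_v=0$ if $e_v$ is absent. Consider step $s$ and let $a_v=\theta_s^{w(e_v)}$. Given the configuration, the expected change of $\psi_v$ is

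$$\frac{a_v}{2n}\ \text{ if }\psi_v=0,\qquad\text{at most } 0\ \text{ if }\psi_v=\tfrac12,\qquad\text{at most }-\frac{\theta_s^{w(f_v)}}{2n}\ \text{ if }\psi_v=1.$$

In the middle case $\psi_v$ can rise only if $v$ has degree 2. Then its two edges lie on the same cycles and are deleted with the same probability.

Call the step *warm* if $\theta_s^{1/\sqrt n}\ge1/2$. In a warm step $\theta_s^{w(f_v)}\ge a_v/2$, so in all three cases the expected change is at most $\frac{3a_v}{4n}(\frac23-\psi_v)$. In any other step $a_v\le\eta$, where $\eta=2^{-\sqrt n/2}$.

For a set $S$ of special vertices let $P_S(s)$ be the expectation of $\prod_{v\in S}\psi_v$ after $s$ steps. A step changes at most one factor. Hence in a warm step

$$P_S(s)\le\Big(1-\sum_{v\in S}\frac{3a_v}{4n}\Big)P_S(s-1)+\sum_{v\in S}\frac{3a_v}{4n}\cdot\frac23\,P_{S\setminus\{v\}}(s-1),$$

where all coefficients are nonnegative. In any other step $P_S(s)\le P_S(s-1)+\eta$. Since $P_S(0)=2^{-|S|}$, induction on $s$, for all $S$ at once, gives

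$$P_S(s)\le(2/3)^{|S|}+s\eta.$$

Let $S$ consist of all special vertices. The product equals 1 at the minimum spanning tree, so summing over $s\le K$ proves (b). □

## 4. Concluding Remarks

1. The instances in Proposition 2.2(a) have unit weights, and the proof admits arbitrary $\theta_s\in[0,1]$. The bound $k/2$ therefore holds for every rule which accepts all improvements and accepts a loss with a probability depending only on the loss and the time. By (3.3), for $k\ge4$ the rule $\exp(-(\Delta/c_s)^2)$ has the best possible ratio in this class, while the Metropolis rule $\exp(-\Delta/c_s)$ does not.

2. The theorem also holds for weighted $k$-set packing if repeated sets are allowed. In the hard instances take the incidences of the hypergraph as ground elements. Represent a heavy vertex by its own incidences and a light vertex by those of its site.

3. The repetition of rounds serves only to raise the success probability and to obtain one schedule for all instances. Within a round the scale decreases monotonically, and Lemma 3.3 concerns the last configuration. The thresholds themselves are not monotone even within a stage.

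4. The degree of the polynomial in Proposition 2.1 depends on $k$, $p$, and $\alpha$ and is very large. The result compares what the two methods can guarantee and is not a recommendation for practice.

5. Our lower bounds use the stated neighborhoods and starting configurations. They also use that the schedule does not react to the run. Temperatures controlled by feedback are not covered.

**Open Problem:** Is $\alpha_{\rm TA}(3)=3/2$? Does SA need exponential time for every ratio below $k-1$?
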